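# Steering an ergodic diffusion: dimension-free rate exponents and efficient estimators of the drift at a point

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift of a $d$-dimensional ergodic diffusion is estimated at one point by an observer who may add a control whose $p$-th power has a bounded time average, $1\le p<d$. For Lipschitz dissipative drifts of smoothness $\beta>1$ and fixed $d$, the minimax rate is shown to be $T^{-\beta/(2\beta+p)}$, however small the bound. If $\beta$ is only known to lie in a compact interval, $T$ is replaced by $T/\ln T$. For $1<\beta<2$ and a weak Hölder class with a fixed constant, the sharp asymptotics of the minimax absolute error is found when $d\to\infty$ and $d^{p+1}=o(T)$. For the same class, $p=2$ and each fixed $d\ge3$, the exact limit of the minimax one-sided error probability is obtained.

*Key words:* Asymptotic efficiency; Controlled diffusion; Drift; Hardy inequality; Minimax; Nonparametric estimation

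## 1 Introduction

We study the estimation of the value $S(x_0)$ of the unknown drift in the equation

$$dX_t=(S(X_t)+u_t)\,dt+dB_t,\qquad 0\le t\le T, \tag{1}$$

where $B$ is a standard Brownian motion in $\mathbb R^d$. The path is observed continuously. The statistician chooses $u_t$ from the past of the path, subject to

$$\int_0^T|u_t|^p\,dt\le\kappa T. \tag{2}$$

The main case is $p=2$. Half the expected cost is then the relative entropy of the steered process with respect to the free one.

For $d=1$ and $u=0$, Galtchouk and Pergamenshchikov (2001, 2006) developed sequential kernel estimators, which wait until the path has spent a prescribed time near $x_0$. Brua (2008) sought their asymptotic efficiency for the absolute error loss on weak Hölder neighbourhoods of constant diameter, with the weak Hölder constant tending to zero. In these works the accuracy is governed by the time spent near $x_0$.

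In higher dimension that time is scarce. Dalalyan and Reiß (2007) obtain the rate $T^{-\beta/(2\beta+d)}$ for gradient drifts of smoothness $\beta$, and Strauch (2016) finds exact adaptive constants on Sobolev classes. Faster rates have required structural assumptions on the drift, as in Oga and Koike (2024).

The choice of an informative control has been studied for parametric dynamics, see Hooker, Lin and Rogers (2015) and Mania, Jordan and Recht (2022). In regression, Polyak and Tsybakov (1990) reach a dimension-free exponent for locating a minimum when the design points can be placed freely. In model (1) they cannot: the noise disperses the state, and holding it near $x_0$ has a price. We know of no earlier minimax result for pointwise estimation under (2).

We determine how much time near $x_0$ a budget can buy, and deduce efficiency bounds over all controls and all estimators. For Lipschitz dissipative drifts the conclusions are as follows.

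- For fixed $d>p$ and any $\beta>1$, the minimax rate is $T^{-\beta/(2\beta+p)}$. Thus an arbitrarily small mean energy replaces every dimension $d\ge3$ by $2$. For $p\ge d$ no control improves the exponent $\beta/(2\beta+d)$.
- For $1<\beta<2$ and $d>p$ varying with $T$, uniformly consistent estimation is possible exactly when $d^{p+1}=o(T)$. If also $d\to\infty$, we find the exact minimax absolute error, with the diameter of the class and the weak Hölder constant both fixed. A linear feedback attains it.
- For $1<\beta<2$, $p=2$ and fixed $d\ge3$, we find the exact limit of the minimax one-sided error probability. It involves the critical coupling of a Schrödinger operator. The exact constant for the absolute error in fixed dimension is not determined here.
- For fixed $d>p$, adaptation to $\beta$ in a compact subinterval of $(1,\infty)$ costs exactly one logarithm.

Several ideas are borrowed. The link between quadratic control costs and Schrödinger operators goes back to Holland (1977); see Ichihara (2013) for criticality in ergodic control. The Gaussian prior follows Pinsker (1980), and the kernel $(1-|x|^\beta)_+$ follows Sacks and Ylvisaker (1981). Matching a kernel with a least favourable perturbation is the method of Donoho (1994). The adaptive procedure combines the comparisons of Lepski (1990) with repeated checking, in the spirit of Feige et al. (1994).

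Section 2 defines the classes and the risk. Section 3 states the bounds and describes the procedures, and section 4 contains the proofs.

## 2 Statement of the problem

We take $x_0=0$ and a deterministic $X_0$ with $|X_0|\le\sqrt d$, where $|\cdot|$ is the Euclidean norm. Fix $p\ge1$, $\kappa>0$, $\delta>0$ and $0<M<L$. Let $\Sigma_{L,M}$ be the set of maps $S:\mathbb R^d\to\mathbb R^d$ such that, for all $x,y$,

$$|S(0)|\le L,\qquad |S(x)-S(y)|\le L|x-y|,\qquad \langle S(x)-S(y),x-y\rangle\le-M|x-y|^2 .$$

The free process is then ergodic. Let $U$ be uniform on the unit ball. For $\beta>1$ define the weak Hölder class and the pointwise Hölder class by

$$\mathcal U_{\delta,\beta}=\{S\in\Sigma_{L,M}:\ |\mathbb E S(hU)-S(0)|\le\delta h^\beta\ \text{ for all }h>0\},$$

$$\mathcal H_{\delta,\beta}=\{S\in\Sigma_{L,M}:\ |S(x)-P(x)|\le\delta|x|^\beta\ \text{ on }\mathbb R^d,\text{ for some polynomial }P\text{ of degree}<\beta\}.$$

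For $\beta\le2$ one has $\mathcal H_{\delta,\beta}\subset\mathcal U_{\delta,\beta}$.

A random vector $V$ with a radial nonincreasing density has the law of $RU$, with $R>0$ independent of $U$. Since $\mathbb E|U|^\beta=d/(d+\beta)$, every $S\in\mathcal U_{\delta,\beta}$ satisfies

$$|\mathbb E S(V)-S(0)|\le\delta_d\,\mathbb E|V|^\beta,\qquad \delta_d=\delta(1+\beta/d). \tag{3}$$

**Remark 2.1** *For $d=1$ the weak Hölder condition is that of Brua (2008), up to a factor $2$ in $\delta$. We do not use the lower bound stated there. In the notation of that paper, its perturbations $uD_\nu$ satisfy the condition at radius $2h_T$ only if $|u|\le2^\beta\delta$, whereas its proof needs arbitrarily large $u$. The constants below depend on $\delta$.*

A control is *admissible* if it is a non-anticipative functional of the path, satisfies (2) on every path, and gives (1) a weak solution, unique in law, for every Lipschitz $S$. For $p\ge2$ the last requirement follows from Girsanov's theorem. It also holds for the controls constructed below, which are Lipschitz feedbacks switched at stopping times.

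A *procedure* is an admissible control together with an estimator $\tilde S$ based on the path. The minimax risk on a class $\mathcal F$ is

$$\mathcal R_T(\mathcal F)=\inf_{(u,\tilde S)}\ \sup_{S\in\mathcal F}\ \mathbb E_S|\tilde S-S(0)| .$$

Throughout, $\xi\sim\mathcal N(0,I_d)$, $\Phi$ is the standard normal distribution function, and $f(x)=(1-|x|^\beta)_+$. Positive constants $c,C$ do not depend on $T$, $S$ or the control. They may depend on $d$ only in theorems 3.6–3.8 and their proofs.

## 3 Main results

Put $\gamma=p/(2\beta+p)$ and

$$r_T=\Big(\frac{p\,d^{p+1}}{2^{p+1}\beta\delta^2\kappa T}\Big)^{1/(2\beta+p)},\qquad v_T=\gamma^{-1/2}\delta r_T^\beta,\qquad H_T=\kappa T\Big(\frac{2r_T}{d}\Big)^p . \tag{4}$$

These quantities satisfy

$$\delta^2r_T^{2\beta}=\gamma v_T^2,\qquad d/H_T=(1-\gamma)v_T^2 . \tag{5}$$

We first let the dimension be either fixed or dependent on $T$, assuming only that

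$$d>p,\qquad d^{p+1}/T\to0\quad\text{as }T\to\infty. \tag{6}$$

In particular $r_T\to0$. We begin with the lower bound.

**Theorem 3.1** *Let $\beta>1$ and assume (6). Then*

$$\liminf_{T\to\infty}\ \mathcal R_T(\mathcal H_{\delta,\beta})/v_T\ \ge\ c(\beta,p)>0 .$$

*If moreover $d\to\infty$, the lower limit is at least $1$.*

The theorem rests on a Hardy inequality that holds along every controlled path.

**Lemma 3.2** *Let $d>p$, $0<h\le1/4$ and $T\ge(d/h)^p$. Put $\rho(x)=(|x|^2+h^{2+2/p})^{1/2}$ and $\rho_t=\rho(X_t)$. For every admissible control and every $S\in\Sigma_{L,M}$,*

$$\mathbb E_S\int_0^T\rho_t^{-p}\,\mathbb I_{\{\rho_t\le1\}}\,dt\le CTd^{-p}, \tag{7}$$

$$\mathbb E_S\int_0^T\rho_t^{-p}\,\mathbb I_{\{\rho_t\le\sqrt h\}}\,dt\le\Big(\frac2{d-p}\Big)^p\kappa T\Big(1+\frac C{\ln(1/h)}\Big). \tag{8}$$

To attain the bound we hold the process in a trap of radius $r\le1/2$ during a time $H\ge1$. With $k=d/(2r^2)$, set

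$$u_t=-k\min(t,1)X_t\quad(0\le t\le1+H),\qquad S_T^*=\Pi\Big(\frac1H\int_1^{1+H}(dX_t-u_t\,dt)\Big), \tag{9}$$

where $\Pi$ is the projection on the ball of radius $L$. Fix $\eta\in(0,1]$ and put $\mu_d=(\mathbb E|\xi|^p)^{1/p}/\sqrt d$. The numbers $\mu_d$ are positive and tend to $1$ as $d\to\infty$. The control is switched off at time $1+H$, or earlier if its cost reaches the cap

$$(1+\eta)H\big(\mu_dd/(2r)\big)^p.$$

We write $\|Y\|_q^q=H^{-1}\int_1^{1+H}|Y_t|^qdt$.

**Lemma 3.3** *Let $S\in\Sigma_{L,M}$ and $|X_0|\le\sqrt d\,r^{-1/p}$, and let $X$ be driven by the control (9) without the cap.*

*(i) On an extension of the probability space there is a stationary solution of $dY_t=-kY_tdt+dB_t$, $t\ge1$, with $\mathbb E|X_1-Y_1|^p\le Cr^p$ and*

$$\|X-Y\|_q\le(kH)^{-1/q}|X_1-Y_1|+Lk^{-1}(1+\|Y\|_q),\qquad q\ge1. \tag{10}$$

*(ii) For $r\le r_0(\eta)$, the cost reaches the cap with probability at most $C_\eta/H$. Neither $r_0(\eta)$ nor $C_\eta$ depends on $d$.*

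**Theorem 3.4** *Let $1<\beta<2$ and assume (6). For large $T$, procedure (9) with $r=r_T$ and $H=H_T/((1+\eta)\mu_d^p)$ is admissible, and*

$$\sup_{S\in\mathcal U_{\delta,\beta}}\mathbb E_S|S_T^*-S(0)|\le v_T\Big(\sqrt{\gamma(1+\beta/d)^2+(1-\gamma)(1+\eta)\mu_d^p}+o(1)\Big).$$

**Corollary 3.5** *Let $1<\beta<2$, let $d=d_T>p$, and let $\mathcal F$ be $\mathcal U_{\delta,\beta}$ or $\mathcal H_{\delta,\beta}$. Then $\mathcal R_T(\mathcal F)\to0$ if and only if $d^{p+1}/T\to0$. In that case $\mathcal R_T(\mathcal F)\asymp v_T$, and $\mathcal R_T(\mathcal F)/v_T\to1$ if $d\to\infty$.*

For $p=2$, $d\to\infty$ and $d^3=o(T)$, this reads

$$\mathcal R_T(\mathcal F)\sim\sqrt{1+\beta}\ \delta^{1/(\beta+1)}\Big(\frac{d^3}{4\beta\kappa T}\Big)^{\beta/(2\beta+2)}.$$

When (6) holds and $d\to\infty$, procedure (9) with $\eta\to0$ slowly is therefore asymptotically efficient. It acts only during a time $o(T)$.

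From now on $d$ is fixed. The shape of the trap then matters, and it can be optimized exactly for the one-sided criterion of Huber (1968). For $d\ge3$ let

$$\Lambda=\sup_{0\ne\psi\in C_c^\infty(\mathbb R^d)}\frac{\int f^2\psi^2}{\int|\nabla\psi|^2}. \tag{11}$$

This number is finite by the classical Hardy inequality, and $1/\Lambda$ is the largest $\lambda$ for which $-\Delta-\lambda f^2\ge0$. For a smooth $\psi>0$ and $h,H>0$, consider

$$u_t=h^{-1}(\nabla\ln\psi)(X_t/h)\quad(0\le t\le H),\qquad \hat S_T=\frac{\int_0^Hf(X_t/h)(dX_t-u_t\,dt)}{\int_0^Hf(X_t/h)\,dt}. \tag{12}$$

Here $0/0=0$, and the control is switched off if its cost reaches $\kappa T$.

**Theorem 3.6** *Let $p=2$, $d\ge3$, $1<\beta<2$ and $z>0$. Then*

$$\lim_{T\to\infty}\inf_{(u,\tilde S)}\sup_{S\in\mathcal U_{\delta,\beta}}\sup_{|e|=1}\mathbb P_S\Big(\langle e,\tilde S-S(0)\rangle\ge zT^{-\beta/(2\beta+2)}\Big)=\Phi\Big(-\sqrt{\kappa\Lambda}\ \delta_d^{-1/\beta}z^{1+1/\beta}\Big).$$

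*The limit is unchanged if the infimum is restricted to procedures of the form (12).*

The next theorem covers every smoothness $\beta>1$ and shows that the gain in the exponent stops at $p=d$.

**Theorem 3.7** *Let $\beta>1$ and $T\to\infty$.*

*(i) If $p<d$, then $\mathcal R_T(\mathcal H_{\delta,\beta})\asymp T^{-\beta/(2\beta+p)}$.*

*(ii) If $p\ge d$, then $\mathcal R_T(\mathcal H_{\delta,\beta})\ge c\,(T\ln^{d-1}T)^{-\beta/(2\beta+d)}$.*

When $\beta$ is unknown, the radius of the trap has to be learned during the experiment.

**Theorem 3.8** *Let $p<d$ and $1<\beta_1<\beta_2$, and put $w_T(\beta)=(\ln T/T)^{\beta/(2\beta+p)}$. For large $T$, every procedure satisfies*

$$\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{S\in\mathcal H_{\delta,\beta}}\mathbb P_S\big(|\tilde S-S(0)|\ge c\,w_T(\beta)\big)\ge1/3,$$

*and there is a procedure for which*

$$\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{S\in\mathcal H_{\delta,\beta}}\mathbb E_S|\tilde S-S(0)|/w_T(\beta)\le C .$$

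The lower bound holds in probability, so this logarithm is not caused by rare large errors, as in Lepski (1990). It appears because the budget must be shared among a number of scales of order $\ln T$.

## 4 Proofs

### 4.1 Proof of lemma 3.2

Put $\varepsilon=h^{1+1/p}$ and $m=d-p$. Then $\varepsilon^{1-p}\le h^{1/p}Td^{-p}$. Also $m\ge cd$, because $d$ is an integer larger than $p$.

Let $\chi:[0,\infty)\to[0,1]$ be $C^1$, nonincreasing and zero on $[2,\infty)$. Set $G(x)=\int_\varepsilon^{\rho(x)}s^{1-p}\chi(s)\,ds$. Then $0\le G\le2\varepsilon^{1-p}$ and

$$\nabla G=x\rho^{-p}\chi(\rho),\qquad \Delta G\ge\rho^{-p}\big(m\chi(\rho)-\rho|\chi'(\rho)|\big).$$

On the support of $\nabla G$ one has $|S|\le3L$. Write $y_t=|u_t|+3L$, and evaluate $\chi,\chi'$ at $\rho_t$. Itô's formula gives

$$\mathbb E_S\int_0^T\rho_t^{-p}(m\chi-\rho_t|\chi'|)\,dt\le4\varepsilon^{1-p}+2\,\mathbb E_S\int_0^T\chi\rho_t^{1-p}y_t\,dt .$$

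For positive $s,y,m$, Young's inequality states that

$$2s^{1-p}y\le(1-1/p)\,m s^{-p}+p^{-1}2^pm^{1-p}y^p. \tag{13}$$

Inserting it and multiplying by $p$, we get

$$\mathbb E_S\int_0^T\rho_t^{-p}(m\chi-p\rho_t|\chi'|)\,dt\le4p\,\varepsilon^{1-p}+2^pm^{1-p}\,\mathbb E_S\int_0^T\chi y_t^p\,dt. \tag{14}$$

First take $\chi(s)=(1-s/2)_+^{p+1}$. If $ps|\chi'(s)|>m\chi(s)/2$, then $0<1-s/2<p(p+1)s/m$. This forces $s\ge c$ and $1-s/2\le C/m$. Hence, for every $s>0$,

$$s^{-p}\big(m\chi(s)-ps|\chi'(s)|\big)\ge\tfrac m2s^{-p}\chi(s)-Cm^{-p}.$$

Since $\int_0^Ty_t^pdt\le CT$ and $\chi\ge2^{-p-1}$ on $[0,1]$, inequality (14) yields (7).

Next take $\chi$ equal to $1$ on $[0,h^{1/2}]$ and to $0$ beyond $h^{1/4}$, with $s|\chi'(s)|\le5/\ln(1/h)$. By (7), the term containing $\chi'$ in (14) is at most $CTd^{-p}/\ln(1/h)$ in absolute value. By (7) again, $\mathbb E_S\int_0^T\chi\,dt\le Ch^{p/4}T$. Minkowski's inequality then gives

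$$\mathbb E_S\int_0^T\chi y_t^p\,dt\le\kappa T(1+Ch^{1/4})^p .$$

Dividing (14) by $m$ proves (8). $\square$

### 4.2 Proof of theorem 3.1

Let $S_0(x)=-(L+M)x/2$ and $S_\vartheta=S_0+\vartheta f(\cdot/h)$ for $\vartheta\in\mathbb R^d$, so that $S_\vartheta(0)=\vartheta$. The function $f$ is $\beta$-Lipschitz and $0\le1-f(x)\le|x|^\beta$. As $\beta>1$, it follows that $S_\vartheta\in\mathcal H_{\delta,\beta}$ whenever $|\vartheta|\le\delta h^\beta$ and $h$ is small.

Fix a procedure and write $\mathbb P_\vartheta$ for the law under $S_\vartheta$. By Girsanov's theorem, for all $\vartheta\in\mathbb R^d$,

$$\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\exp\Big(\langle\vartheta,Z_T\rangle-\tfrac12|\vartheta|^2I_T\Big), \tag{15}$$

where

$$Z_t=\int_0^tf(X_s/h)\big(dX_s-(S_0(X_s)+u_s)\,ds\big),\qquad I_t=\int_0^tf^2(X_s/h)\,ds .$$

Choose $h=\gamma^{-1/\beta}r_T$ and put $a=\delta h^\beta=\gamma^{-1/2}v_T$. The maximum of $|x|^pf^2(x/h)$ is attained at $|x|=r_T$ and equals $(1-\gamma)^2r_T^p$. Since $\rho(x)\le|x|+h^{1+1/p}$,

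$$f^2(x/h)\le(1+o(1))(1-\gamma)^2r_T^p\,\rho(x)^{-p}\,\mathbb I_{\{\rho(x)\le\sqrt h\}} .$$

By (4), $T\ge(d/h)^p$ for large $T$. So (8) and (5) give, for $|\vartheta|\le a$,

$$\mathbb E_\vartheta I_T\le\bar I:=\omega(1-\gamma)\,d/v_T^2,\qquad \omega=(1+o(1))\Big(\frac d{d-p}\Big)^p .$$

Fix $b,y\in(0,1)$ and give $\vartheta$ the prior $\mathcal N(0,s^2I_d)$ with $s=ba/\sqrt d$. By (15) the posterior is Gaussian with covariance $\sigma^2I_d$, where $\sigma=(s^{-2}+I_T)^{-1/2}\le s$. This holds whatever the control. By Anderson's lemma (Ibragimov and Has'minskii, 1981, Chapter II), the event

$$D=\{|\tilde S-\vartheta|<y\sqrt d\,\sigma\}$$

has posterior probability at most $\mathbb P(|\xi|<y\sqrt d)$.

Let $A=\{|\vartheta|\le a\}$. The maximal risk is at least $\mathbb E\,\mathbb I_A|\tilde S-\vartheta|$, and

$$\mathbb I_A|\tilde S-\vartheta|\ge y\sqrt d\,\sigma(\mathbb I_A-\mathbb I_D).$$

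On $A$, Jensen's inequality gives $\mathbb E_\vartheta\sigma\ge(s^{-2}+\bar I)^{-1/2}$. Therefore

$$\frac{\mathcal R_T(\mathcal H_{\delta,\beta})}{v_T}\ge y\left(\frac{\mathbb P(|\xi|\le\sqrt d/b)}{\sqrt{\gamma/b^2+(1-\gamma)\omega}}-\frac{\mathbb P(|\xi|<y\sqrt d)}{\sqrt\gamma}\right).$$

If $d\to\infty$, the two probabilities tend to $1$ and $0$, and $\omega\to1$. Letting $b,y\to1$ proves the second assertion.

In general $\limsup\omega\le C(p)$. For $b=1/2$ the first probability is at least $3/4$. The second is at most $(y\sqrt e)^d$ by Chernoff's bound. A small $y$, depending only on $\beta$ and $p$, proves the first assertion. $\square$

### 4.3 Proof of lemma 3.3

Put $k_t=k\min(t,1)$. If $dY_t=-k_tY_tdt+dB_t$, then $X-Y$ is absolutely continuous, and the monotonicity of $S$ gives

$$\frac d{dt}|X_t-Y_t|\le-k_t|X_t-Y_t|+L(1+|Y_t|)\quad\text{a.e.} \tag{16}$$

On $[0,1]$ apply this with $Y_0=0$. There $\int_s^tk_w\,dw\ge kt(t-s)/2$, so the coordinates of $Y_t$ have variance at most $\min(1,(kt)^{-1})$. Integrating (16) yields

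$$(\mathbb E|X_t|^p)^{1/p}\le C\sqrt{d/(kt)}+e^{-kt^2/2}|X_0|+C\sqrt d/(kt),\qquad 0<t\le1 .$$

At $t=1$ the right side is at most $Cr$. Now multiply by $kt$ and use $\int_0^\infty(kt)^pe^{-pkt^2/2}dt=Ck^{(p-1)/2}$. This gives

$$\mathbb E\int_0^1|u_t|^pdt\le C(dk)^{p/2}+Ck^{(p-1)/2}d^{p/2}r^{-1}\le C(d/r)^p. \tag{17}$$

For $t\ge1$, restart $Y$ from an independent $Y_1\sim\mathcal N(0,r^2I_d/d)$, which is its stationary law. Then $\mathbb E|X_1-Y_1|^p\le Cr^p$. Integrating (16) and applying Young's convolution inequality proves (10).

The Ornstein–Uhlenbeck process $Y$ has spectral gap $k$. Hence, for square integrable $F$,

$$\mathbb E\Big|\frac1H\int_1^{1+H}F(Y_t)\,dt-\mathbb EF(Y_1)\Big|^2\le\frac2{kH}\,\mathbb E|F(Y_1)|^2. \tag{18}$$

Let $\eta'\in(0,1)$. By (17), (18) and Markov's inequality, outside an event of probability at most $C_{\eta'}/H$ we have

$$\int_0^1|u_t|^pdt\le\eta'H(d/r)^p,\qquad \|Y\|_p\le(1+\eta')\mu_dr,\qquad (kH)^{-1/p}|X_1-Y_1|\le\eta'r .$$

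Since $1/k\le2r^2$, inequality (10) then gives $\|X\|_p\le(1+C\eta')\mu_dr$ for $r\le\eta'$. The cost on $[1,1+H]$ is $Hk^p\|X\|_p^p$, and $kr=d/(2r)$. A small enough $\eta'$ proves (ii). $\square$

### 4.4 Proof of theorem 3.4 and corollary 3.5

The cap equals $\kappa T$. Moreover $H=o(T)$, and $1/H\le Cv_T^2$ by (5). So the procedure is admissible for large $T$. Because of the projection, removing the cap changes the risk by at most $2LC_\eta/H=o(v_T)$.

Without the cap and before projection, the error equals

$$\frac1H\int_1^{1+H}\big(S(X_t)-S(Y_t)\big)dt+\frac1H\int_1^{1+H}\big(S(Y_t)-\mathbb ES(Y_1)\big)dt+\Big(\mathbb ES(Y_1)-S(0)+\frac{B_{1+H}-B_1}H\Big).$$

The first term has mean norm at most $Cr^2$ by (10) with $q=1$. So has the second, by (18) with $F=S-S(0)$. Both are $o(v_T)$ because $\beta<2$.

By (3) and Jensen's inequality, $|\mathbb ES(Y_1)-S(0)|\le\delta_dr^\beta$. The third term thus has mean square at most $\delta_d^2r^{2\beta}+d/H$. Projection does not increase the error, and (5) gives the theorem.

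Under (6), the corollary follows from theorems 3.1 and 3.4, since $\eta$ is arbitrary. It remains to show that (6) is necessary for consistency. Suppose that $\mathcal R_T(\mathcal F)\to0$ along a sequence on which $T\le Cd^{p+1}$. Put $T'=Kd^{p+1}$, where $K\to\infty$ so slowly that $K^{\beta/(2\beta+p)}\mathcal R_T(\mathcal F)\to0$. Eventually $T'\ge T$, so a procedure for $T$ is also one for $T'$. Theorem 3.1 then gives

$$\mathcal R_T(\mathcal F)\ge\mathcal R_{T'}(\mathcal F)\ge cK^{-\beta/(2\beta+p)},$$

a contradiction. $\square$

### 4.5 Proof of theorem 3.6

Put $a=zT^{-\beta/(2\beta+2)}$ and $h=(a/\delta_d)^{1/\beta}$. Then $ah\sqrt T=\delta_d^{-1/\beta}z^{1+1/\beta}$, so the asserted limit is $\Phi(-ah\sqrt{\kappa\Lambda T})$.

*Lower bound.* Fix a unit vector $e$ and use the drifts $S_{\pm ae}$ of section 4.2, with laws $\mathbb P_\pm$. They belong to $\mathcal U_{\delta,\beta}$ for large $T$, because

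$$a\,\mathbb E\big(1-f(sU/h)\big)\le a(s/h)^\beta\,\mathbb E|U|^\beta=\delta s^\beta,\qquad s>0 .$$

Let $0<\lambda<1/\Lambda$, and let $\phi$ be the radial $C^2$ solution of $\Delta\phi+\lambda f^2\phi=0$ with $\phi(0)=1$. For $|x|\ge1$ it has the form $A_0+A_1|x|^{2-d}$.

We claim that $\phi>0$ and $A_0>0$. Otherwise let $R$ be the radius of its first zero, with $R=\infty$ if $\phi>0$ and $A_0=0$. The function $\psi=\phi\,\mathbb I_{\{|x|<R\}}$ is a limit of $C_c^\infty$ functions in gradient norm and in $L^2_{loc}$. Integration by parts and (11) give

$$\int|\nabla\psi|^2=\lambda\int f^2\psi^2\le\lambda\Lambda\int|\nabla\psi|^2,$$

which is impossible. This proves the claim.

Consequently $g(x)=\ln\phi(x/h)$ is bounded uniformly in $h$, and

$$\Delta g+|\nabla g|^2=-\lambda h^{-2}f^2(\cdot/h),\qquad |\nabla g(x)|\le Ch(h+|x|)^{-2}.$$

Itô's formula yields

$$\lambda h^{-2}I_T+\int_0^T|u_t-\nabla g(X_t)|^2dt=\int_0^T|u_t|^2dt+2\int_0^T\langle\nabla g(X_t),S(X_t)\,dt+dB_t\rangle-2g(X_T)+2g(X_0).$$

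Both $|\nabla g|^2$ and $h^{-1}|\nabla g|\,|S|$ are bounded by $C(1+\rho^{-2}\mathbb I_{\{\rho\le1\}})$. By (7), the second integral on the right has mean absolute value at most $C(hT+\sqrt T)=o(T)$. Since $\lambda<1/\Lambda$ is arbitrary, for each $\Lambda'>\Lambda$,

$$\mathbb P_\pm(I_T\ge\bar I)\to0,\qquad\text{where now }\ \bar I=\Lambda'\kappa Th^2 .$$

The convergence is uniform over controls.

Let $\tau=T\wedge\inf\{t:I_t\ge\bar I\}$. Under $\mathbb P_0$, the Dambis–Dubins–Schwarz theorem gives $\langle e,Z_\tau\rangle=W(I_\tau)$. Here $W$ is a Brownian motion and $I_\tau\le\bar I$ is a stopping time of the time-changed filtration. The process

$$\tfrac12\big|e^{aW(s)-a^2s/2}-e^{-aW(s)-a^2s/2}\big|$$

is a submartingale, with mean $2\Phi(a\sqrt s)-1$ at time $s$. By (15) and optional stopping, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ up to time $\tau$ is at most $2\Phi(a\sqrt{\bar I})-1$.

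Since $\mathbb P_\pm(\tau<T)\to0$, every estimator satisfies

$$\mathbb P_+(\langle e,\tilde S\rangle<0)+\mathbb P_-(\langle e,\tilde S\rangle\ge0)\ge2\Phi(-a\sqrt{\bar I})-o(1).$$

These events imply an error of at least $a$ in the directions $-e$ and $e$ respectively. Letting $\Lambda'\downarrow\Lambda$ gives the lower bound.

*Upper bound.* Let $0<\Lambda'<\Lambda$ and take a function whose quotient in (11) exceeds $\Lambda'$. Symmetric decreasing rearrangement does not decrease the quotient (Lieb and Loss, 2001, Theorem 3.4 and Lemma 7.17). Convolve the rearranged function with a narrow, smooth, compactly supported, radial nonincreasing density. Then add a small multiple of $e^{-|x|^2/2}$ and normalize. We obtain a smooth, positive, radial nonincreasing $\psi$ with $\int\psi^2=1$ and

$$m_2/m_0>\Lambda',\qquad\text{where}\quad m_0=\int|\nabla\psi|^2,\quad m_1=\int f\psi^2,\quad m_2=\int f^2\psi^2 .$$

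The field $b=\nabla\ln\psi$ equals $-x$ outside a compact set.

Use (12) with $H=h^2N$ and $N=\Lambda'\kappa T/m_2$. Note that $H=o(T)$ and $N\asymp h^{-2\beta-2}$. Ignore the cap for the moment. The process $Y_s=X_{h^2s}/h$ solves

$$dY_s=\big(b(Y_s)+hS(hY_s)\big)ds+dW_s,\qquad W_s=B_{h^2s}/h,$$

and Itô's formula gives $\mathbb E|Y_s|^2\le C(1+e^{-s}h^{-2})$.

We use the following consequence of Eberle (2016, Theorem 1 and Corollary 2). If $b$ is Lipschitz and $\langle x-y,b(x)-b(y)\rangle\le-|x-y|^2/2$ for large $|x-y|$, then the semigroup $P_s$ of $\frac12\Delta+\langle b,\nabla\rangle$ satisfies

$$\mathrm{Lip}(P_sG)\le Ce^{-cs}\,\mathrm{Lip}(G).$$

Our $b$ meets these conditions, and the invariant density is $\psi^2$.

For Lipschitz $G$ put $\bar G=\int G\psi^2$ and $F=\int_0^\infty(P_sG-\bar G)\,ds$. Then $\mathrm{Lip}(F)\le C\,\mathrm{Lip}(G)$ and $\frac12\Delta F+\langle b,\nabla F\rangle=\bar G-G$. By elliptic regularity $F$ is $C^2$. Itô's formula for $F(Y_s)$ gives, uniformly in $S$,

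$$\mathbb E\Big|\frac1N\int_0^NG(Y_s)\,ds-\bar G\Big|\le C\,\mathrm{Lip}(G)\Big(\frac1{hN}+h+\frac1{\sqrt N}\Big)\le Ch\,\mathrm{Lip}(G). \tag{19}$$

We first check the budget. The cost is $\int_0^N|b(Y_s)|^2ds$. The function $G(y)=|b(y)|^2+\langle y,b(y)\rangle+d/2$ is smooth and constant outside a compact set, and $\bar G=m_0$ by integration by parts. Itô's formula for $|Y_s|^2$ shows that

$$\int_0^N\big(\langle Y_s,b(Y_s)\rangle+d/2\big)\,ds=o_P(N).$$

By (19) the cost is $N(m_0+o_P(1))$. Since $Nm_0/(\kappa T)$ is a constant smaller than $1$, the probability of reaching the cap tends to zero.

The estimation error is

$$\hat S_T-S(0)=\frac{N^{-1}\int_0^Nf(Y_s)\big(S(hY_s)-S(0)\big)ds+(hN)^{-1}\int_0^Nf(Y_s)\,dW_s}{N^{-1}\int_0^Nf(Y_s)\,ds}.$$

By (19) the denominator is $m_1+o_P(1)$. The map $y\mapsto f(y)(S(hy)-S(0))$ is $Ch$-Lipschitz. Hence the first term of the numerator differs from the $\psi^2$-mean of this map by $O_P(h^2)=o_P(a)$. Since $f\psi^2$ is radial and nonincreasing, (3) bounds the norm of that mean by

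$$\delta_dh^\beta\int|y|^\beta f\psi^2=a(m_1-m_2).$$

The event $\langle e,\hat S_T-S(0)\rangle\ge a$ therefore implies

$$(Nm_2)^{-1/2}\int_0^Nf(Y_s)\langle e,dW_s\rangle\ge ah\sqrt{Nm_2}+o_P(1)=ah\sqrt{\kappa\Lambda'T}+o_P(1).$$

By (19) with $G=f^2$, the bracket of the left side tends to $1$ in probability. The left side thus converges in law to $\mathcal N(0,1)$ along any sequence of drifts and unit vectors. Letting $\Lambda'\uparrow\Lambda$ completes the proof. $\square$

### 4.6 Proof of theorem 3.7

*Part (i).* The lower bound is contained in theorem 3.1. For the upper bound fix $\bar\beta\ge\beta$. Let $V(y)$ be the vector of monomials of degree less than $\bar\beta$, with first entry $1$, and let $Q(y)=(1-|y|)_+$. Run the control (9) with $\eta=1$ and put

$$\Gamma=\frac1H\int_1^{1+H}(QVV^\top)(X_t/r)\,dt,\qquad \Gamma_0=\mathbb E(QVV^\top)(\xi/\sqrt d).$$

The matrix $\Gamma_0$ is positive definite; call its smallest eigenvalue $2\lambda$. If $\Gamma\ge\lambda I$, let $\hat S$ be the image under $\Pi$ of the first row of

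$$\Gamma^{-1}\,\frac1H\int_1^{1+H}(QV)(X_t/r)\,(dX_t-u_t\,dt)^\top .$$

Otherwise let $\hat S=0$. We call this procedure a *probe*.

Consider it first without the cap. The map $QVV^\top$ is bounded and Lipschitz. By lemma 3.3 and (18), the following hold outside an event of probability at most $C/H$:

- $|X_1-Y_1|\le Hr$ and $\|Y\|_1\le2r$;
- the analogue of $\Gamma$ for $Y$ is within $\lambda/2$ of $\Gamma_0$.

Then (10) gives $\|X-Y\|_1\le Cr^2$, so $\Gamma\ge\lambda I$ for small $r$.

On the event $\{\Gamma\ge\lambda I\}$, the polynomial $P$ in the definition of $\mathcal H_{\delta,\beta}$ contributes exactly $P(0)=S(0)$. The remainder contributes at most $Cr^\beta$, and the stochastic integral has mean norm at most $CH^{-1/2}$. The cap is reached with probability at most $C/H$.

Hence there are $K\ge L$ and $r_0>0$ such that

$$\int_0^{1+H}|u_t|^pdt\le KHr^{-p},\qquad \mathbb E_S|\hat S-S(0)|\le K(r^\beta+H^{-1/2}) \tag{20}$$

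whenever $r\le r_0$, $H\ge1$, $|X_0|\le\sqrt d\,r^{-1/p}$, $1<\beta\le\bar\beta$ and $S\in\mathcal H_{\delta,\beta}$. The choice $r=T^{-1/(2\beta+p)}$, $H=\kappa Tr^p/K$ proves (i).

*A two-point bound.* Suppose that $h$ is small and that a control satisfies

$$h^{2\beta}\,\mathbb E_{S_0}\int_0^T\mathbb I_{\{|X_t|\le h\}}dt\le C_0. \tag{21}$$

Take $|\vartheta|=2ch^\beta$, with $2c\le\delta$ and $2c^2C_0\le1/8$. By (15) the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_\vartheta$ is at most $1/8$. Their total variation distance is then at most $1/4$. So, under one of these two drifts of $\mathcal H_{\delta,\beta}$, any estimator has error at least $ch^\beta$ with probability at least $3/8$.

*Part (ii).* By Hölder's inequality, $\int_0^T|u_t|^ddt\le CT$. In this part put $\rho=(|x|^2+h^2)^{1/2}$ and $\ell=2-\ln\rho$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Define $G$ by $G(0)=0$ and

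$$\nabla G=x\rho^{-d}\ell^{1-d}\chi(\rho).$$

Then $0\le G\le2h^{1-d}$, and $\nabla G$, $\Delta G$ are bounded on $\{\rho\ge1\}$. On $\{\rho\le1\}$ we have $|\nabla G|\le(\rho\ell)^{1-d}$ and

$$\Delta G=\rho^{-d-2}\big(dh^2\ell^{1-d}+(d-1)|x|^2\ell^{-d}\big)\ge h^2\rho^{-d-2}\ell^{1-d}+(d-1)(\rho\ell)^{-d}.$$

Itô's formula and (13), used with exponent $d$, $m=d$ and $s=\rho\ell$, give

$$\mathbb E_{S_0}\int_0^Th^2\rho_t^{-d-2}\ell_t^{1-d}\,\mathbb I_{\{\rho_t\le1\}}dt\le C(T+h^{1-d}).$$

Take $h=(T\ln^{d-1}T)^{-1/(2\beta+d)}$. The expected time in $\{|x|\le h\}$ is then at most $CTh^d\ln^{d-1}T$. Thus (21) holds, and (ii) follows. $\square$

### 4.7 Proof of theorem 3.8

*Lower bound.* Put $\tau=\ln T/T$. The interval $[\tau^{1/(2\beta_1+p)},\tau^{1/(2\beta_2+p)}]$ contains at least $c\ln T$ numbers $h_j=2^{-j}$. Apply lemma 3.2 with $h$ equal to its left endpoint. Since $|x|\le h_j$ implies $\rho(x)\le2h_j\le1$,

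$$\sum_jh_j^{-p}\,\mathbb I_{\{|x|\le h_j\}}\le C\rho(x)^{-p}\,\mathbb I_{\{\rho(x)\le1\}} .$$

By (7), for every control there is an index $j$ with

$$\mathbb E_{S_0}\int_0^T\mathbb I_{\{|X_t|\le h_j\}}dt\le Ch_j^p/\tau .$$

Define $\beta\in[\beta_1,\beta_2]$ by $h_j^{2\beta+p}=\tau$. Then (21) holds at $h_j$, and $h_j^\beta=w_T(\beta)$. The two-point bound, which is uniform over $[\beta_1,\beta_2]$, gives the first assertion.

*The procedure.* Put $l=\lceil\log_2T\rceil$ and divide $[0,T]$ into $5l$ slots of length $n=T/(5l)$. Each slot hosts at most one probe, with $\bar\beta=\beta_2$. Set

$$\varepsilon_j=2^{-j}L,\qquad H_j=(512K/\varepsilon_j)^2,\qquad r_j=\big(KH_j/(\kappa n)\big)^{1/p}.$$

A probe of *level* $j$ uses $(r_j,H_j)$. By (20) it costs at most $\kappa n$.

Let $j(\beta)$ be the largest $j$ with $r_j^\beta\le H_j^{-1/2}$, and let $J=j(\beta_2)$. For large $T$, uniformly in $\beta\in[\beta_1,\beta_2]$,

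$$\varepsilon_{j(\beta)}\asymp w_T(\beta),\qquad j(\beta)\le J\le\log_2T,\qquad r_J\le T^{-c},\qquad 1+H_J\le n .$$

Put $y_0=0$. For $1\le j\le J$, let $y_j$ be the coordinatewise median of the outputs obtained so far at level $j$. First run one probe at each level $1,\dots,J$. Then perform $2l$ rounds, each consisting of two steps.

1. Find the largest $\hat\jmath\in\{0,\dots,J\}$ such that $|y_i-y_{i-1}|_\infty\le3\varepsilon_i$ for all $1\le i\le\hat\jmath$. Record the pair $(\hat\jmath,y_{\hat\jmath})$.
2. Run one more probe at each of the levels $\hat\jmath$ and $\hat\jmath+1$ that lies in $\{1,\dots,J\}$.

The estimator is a recorded vector with the largest index $\hat\jmath$. At most $5l$ probes are used, so (2) holds.

*Its risk.* Let $S\in\mathcal H_{\delta,\beta}$ and $j^*=j(\beta)$. At all times $\langle u_t,X_t\rangle\le0$, and $\langle S(x),x\rangle\le L|x|-M|x|^2$. By Itô's formula every moment of $X_t$ is bounded, uniformly in $t$ and $T$. So, outside an event of probability at most $C/T$, every slot starts in the ball of radius $r_J^{-1/p}$.

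Say that a probe of level $j\le j^*$ *fails* if it starts in this ball and has error larger than $\varepsilon_j$. By (20) and Markov's inequality, failure has probability at most $1/256$, given the past at the start of the slot. Label each probe by its level and its rank within that level. By successive conditioning, the probability that $q$ probes with prescribed labels are all run and all fail is at most $256^{-q}$.

For $1\le j\le j^*$, let $W_j$ be the largest $w\ge1$ such that level $j$ receives at least $w$ probes and at least half of the first $w$ fail. Put $W_j=0$ if there is no such $w$, and $W_0=0$. Taking a union bound over the sets of failing probes, we get, for any set $\mathcal J$ of these levels,

$$\mathbb P_S(W_j=w_j\text{ for all }j\in\mathcal J)\le\prod_{j\in\mathcal J}2^{w_j}256^{-w_j/2}=\prod_{j\in\mathcal J}8^{-w_j}. \tag{22}$$

In particular $\mathbb E_S\,2^{\sum_jW_j}\le(4/3)^J\le T$. Hence $\sum_jW_j<2l$ with probability at least $1-1/T$. Assume that this holds and that all slots start in the ball.

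If level $j\le j^*$ has received more than $W_j$ probes, then $|y_j-S(0)|_\infty\le\varepsilon_j$. At level $0$ this inequality always holds. In a round with $\hat\jmath<j^*$ one has

$$|y_{\hat\jmath+1}-y_{\hat\jmath}|_\infty>\varepsilon_{\hat\jmath}+\varepsilon_{\hat\jmath+1}.$$

So one of these two levels, say $j\ge1$, has received at most $W_j$ probes, and it receives another in that round. There are therefore at most $\sum_jW_j<2l$ such rounds. It follows that the selected record has $\hat\jmath\ge j^*$.

Let $i$ be the largest index in $\{0,\dots,j^*\}$ with $W_i=0$. In the selected round,

$$|y_{\hat\jmath}-S(0)|_\infty\le\varepsilon_i+3\sum_{j>i}\varepsilon_j=4\varepsilon_i .$$

By (22), $\mathbb P_S(j^*-i\ge q)\le7^{-q}$. The estimator is bounded, so

$$\mathbb E_S|\tilde S-S(0)|\le4\sqrt d\,\varepsilon_{j^*}\sum_{q\ge0}(2/7)^q+C/T\le Cw_T(\beta).\qquad\square$$
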